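\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algorithmic,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\pol}{pol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Fourth-Root Approximation in Nearly Linear Time for\\ Polarized Community Discovery in Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signed networks record both agreement and opposition between their members. Polarized community discovery asks for $k$ groups that agree internally and oppose one another, leaving all other vertices neutral. Its standard measure of quality is \emph{polarity}. The methods that scale to large networks guarantee at best an $O(\sqrt n)$ approximation on $n$ vertices. The best published ratio we know of, $\Ot(n^{1/3})$ for $k=2$, uses a semidefinite program with $n^2$ constraints. In this paper, we improve the ratio and the running time together. For arbitrary real edge weights, we give a randomized algorithm that approximates the maximum polarity within $O(k\,n^{1/4}\log^5 n)$ with high probability, using $\Ot(k(n+|E|))$ real arithmetic operations in expectation. For fixed $k$ and $\theta\in(0,1)$ and sufficiently large $n$, all community sizes can also be kept within a factor $1\pm\theta$ of their average. This loses only a further constant factor against the unconstrained optimum. The algorithm is assembled from local search steps that update one vertex of a continuous solution at a time. Its main new ingredient is an iteration that computes vertex prices to inverse-polynomial accuracy from polylogarithmically many random samples.
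\end{abstract}

\section{Introduction}\label{sec:intro}

In a signed network, a positive edge indicates that two objects agree and a negative edge that they are opposed. Such networks have been used to model social conflict since the theory of structural balance \cite{harary}. Dividing all objects into groups that respect the signs is the \emph{correlation clustering} problem \cite{bbc,cw}. In a large network, however, most objects take no part in any given conflict. \emph{Polarized community discovery} (PCD) therefore selects $k$ groups and leaves the remaining objects neutral \cite{chu,bonchi,tzeng}. Solutions are compared by their \emph{polarity}, the net agreement with the signs per selected object.

Three things are wanted from a method for PCD: high polarity, a running time close to the size of the network, and communities of comparable sizes. Existing methods deliver these separately. Bonchi et al.\ \cite{bonchi} round the leading eigenvector and obtain an $O(\sqrt n)$ approximation for $k=2$. Tzeng et al.\ \cite{tzeng} extend the spectral approach to general $k$. Gullo et al.\ \cite{gullo} observe that these methods often return very unequal groups. Aronsson and Chehreghani \cite{ac}, whose work is our starting point, penalize the squared cluster sizes and optimize the resulting objective by moving one object at a time. Their method is fast, and in experiments it finds reasonably balanced solutions of high polarity. Its analysis establishes convergence to a stationary point, but does not bound the quality of that point.

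The strongest guarantee comes from a different line of work. For $k=2$, maximizing polarity is the QP-Ratio problem of Bhaskara et al.\ \cite{bcmv}. They obtain an $\Ot(n^{1/3})$ approximation from a semidefinite program (SDP) with a constraint for every pair of objects. They also obtain $\Ot(n^{1/4})$ on bipartite networks, and show that their SDP has integrality gap $\widetilde\Omega(n^{1/4})$. More recent work solves the problem exactly by branch and bound \cite{demeijer}. Nearly linear-time solvers for diagonally constrained SDPs \cite{ak,lp} do not directly make these guarantees scalable. Their error is $\varepsilon\sum_{i,j}|A_{i,j}|$, whereas the communities we look for may carry a polynomially small share of the total edge weight.

We show that the three goals can be met by one algorithm. Our contributions are the following.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We approximate polarity within $\Ot(k\,n^{1/4})$ on all weighted signed networks, in expected time $\Ot(k(n+|E|))$ (Thm.~\ref{thm:main}). For $k=2$ this improves the exponent $1/3$ of \cite{bcmv}. Against communities that contain a constant fraction of the objects, the ratio is $\Ot(k)$.

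\item For fixed $k$, fixed tolerance and sufficiently large $n$, we obtain the same guarantee with $k$ communities of nearly equal sizes (Thm.~\ref{thm:balanced}). The comparison is with the best solution, balanced or not.

\item We give a sampling method that sets the prices of objects so that constraints on \emph{every} row of a large implicit matrix hold simultaneously (Prop.~\ref{prop:prices}). A single small random sketch has only inverse-polylogarithmic accuracy. A monotonicity property lets us halve the remaining error with each fresh sketch.
\end{enumerate}

Several ingredients are borrowed. Separating a small set of heavy objects, and answering a random assignment of that set, follows the bipartite algorithm of \cite{bcmv}. Gaussian rounding with a logarithmic loss is due to \cite{nrt,cw}. We use the standard analysis of randomized coordinate descent \cite{rt}, and its combination with shifted inverses from \cite{wwgs}. Our potential function is of the kind used in spectral sparsification \cite{alo,leesun}. Refining a solution with fresh sketches is familiar from least squares \cite{pw}.

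\section{Problem Formulation}\label{sec:problem}

We first fix the notation and state the main results. We then reduce the problem to a continuous one.

\textbf{Notation.} A signed network on $n$ objects with edge set $E\neq\emptyset$ is given by a real symmetric matrix $A$ with zero diagonal. We scale it so that $\max_{i,j}|A_{i,j}|=1$. A clustering $S_{[k]}=\{S_1,\dots,S_k\}$ consists of disjoint sets of objects, not all empty. Its \emph{size} is $\sum_m|S_m|$, and the other objects are neutral. We write $X_j$ for row $j$ of a matrix $X$, $\|\cdot\|$ for the Euclidean norm, and $\ip XY=\tr(X^\top Y)$. The diagonal part of $Q$ is $\diag(Q)$, and $\Diag(d)$ is the diagonal matrix with entries $d_j$. Inequalities between vectors are entrywise.

The symbol $\Ot$ hides powers of $\log n$. An event holds \emph{with high probability} (w.h.p.) if its failure probability can be made at most $n^{-C}$ for any chosen constant $C$. We count real arithmetic operations, comparisons, square roots, exponentials, and uniform or Gaussian samples at unit cost. Throughout, $\gamma$ denotes a fresh standard Gaussian vector and $\ell=\sqrt{2\ln(240n)}$.

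\subsection{Polarized Community Discovery}

As in \cite{bonchi,tzeng,ac}, the polarity of a clustering is
\begin{equation}\label{eq:pol}
\pol(S_{[k]})=\frac{1}{\sum_m|S_m|}\Big(\sum_{m}\sum_{i,j\in S_m}A_{i,j}-\frac1{k-1}\sum_{m\ne m'}\sum_{i\in S_m,\,j\in S_{m'}}A_{i,j}\Big).
\end{equation}

\begin{problem}[Maximum polarity]\label{prob:pcd}
Given $A$ and $k\ge2$, find a clustering that maximizes Eq.~\ref{eq:pol}.
\end{problem}

\begin{restatable}{theorem}{thmmain}\label{thm:main}
There is a randomized algorithm with expected running time $\Ot(k(n+|E|))$ whose output $S_{[k]}$ satisfies the following w.h.p. For every clustering $S^*_{[k]}$, of size $s^*$,
\[
\pol(S^*_{[k]})\le O\big(k\,\min\{n^{1/4},\sqrt{n/s^*}\}\,\log^5n\big)\cdot\pol(S_{[k]}).
\]
\end{restatable}

We call a clustering of size $s$ \emph{$\theta$-balanced} if $(1-\theta)s/k\le|S_m|\le(1+\theta)s/k$ for all $m$.

\begin{restatable}{theorem}{thmbalanced}\label{thm:balanced}
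Fix $k\ge2$ and $\theta\in(0,1)$. For all $n\ge n_0(k,\theta)$, the output in Thm.~\ref{thm:main} can be required to be $\theta$-balanced. The constants in the ratio and the running time then depend on $k$ and $\theta$.
\end{restatable}

Some tolerance is necessary. On the complete network with all weights $+1$, two clusters of equal size have polarity $-1$, while the optimum is $n-1$.

\subsection{A Continuous Formulation}

We work with vectors $z\in[-1,1]^n$. The sign of $z_i$ is the side taken by object $i$, and $1-|z_i|$ is its degree of neutrality. The next lemma allows us to pass between such vectors and clusterings.

\begin{restatable}{lemma}{lemround}\label{lem:round}
(a) For every clustering $S^*_{[k]}$ of size $s^*$ and positive polarity, some $u\in[-1,1]^n$ has $\|u\|_1\le s^*$ and $u^\top Au\ge\frac23s^*\pol(S^*_{[k]})$.

(b) Given $\tau>0$ and a nonzero $z\in[-1,1]^n$ with $z^\top Az\ge\tau\|z\|_1$, a clustering of polarity at least $\tau/(2k)$ can be found in time $O(k(n+|E|))$.

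(c) For fixed $k$ and $\theta$, and $n\ge n_0(k,\theta)$, the same input yields w.h.p.\ a $\theta$-balanced clustering of polarity $\Omega_{k,\theta}(\tau)$ in time $\Ot(n+|E|)$.
\end{restatable}

The proofs of all statements are in Appendix~\ref{app:proofs}.

\section{Algorithms}\label{sec:algorithms}

The cost $\|z\|_1$ is what prevents Problem~\ref{prob:pcd} from being an eigenvalue problem. We replace it with a quadratic cost, charging a \emph{price} $\Gamma_j>0$ to object $j$. For the diagonal matrix $\Gamma$ of prices,
\begin{equation}\label{eq:amgm}
\|z\|_1\le z^\top\Gamma z+\frac14\sum_j\frac1{\Gamma_j}.
\end{equation}
The task is to find prices for which the last sum is small and some good vector remains profitable. We describe the local search primitive first, then the computation of prices, then optimization under given prices, and finally the complete method. In this section we assume only that $|A_{i,j}|\le1$ and $A_{i,i}=0$.

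\subsection{Local Search with Vector-Valued States}

Call a pair $(Q,Z)$ \emph{admissible} if the following hold. The matrix $Q$ is symmetric and indexed by a set of objects, its off-diagonal support lies in $E$, and $Q\succeq\frac18\diag(Q)\succ0$. The matrix $Z$ has one row for each of these objects. The entries of $Q$ and $Z$, the numbers $1/Q_{j,j}$, and the number of columns of $Z$ are polynomially bounded in $n$. We minimize
\begin{equation}\label{eq:J}
J(X)=\tfrac12\ip X{QX}-\ip ZX+\sum_j\psi_j(\|X_j\|),
\end{equation}
where each $\psi_j:[0,\infty)\to[0,\infty]$ is closed and convex with $\psi_j(0)=0$.

Local search starts at $X=0$ and repeatedly reoptimizes a uniformly random row. The best value of row $j$ points along $h=Z_j-\sum_{i\ne j}Q_{j,i}X_i$. Its length $\rho$ minimizes $\frac12Q_{j,j}\rho^2-\|h\|\rho+\psi_j(\rho)$, and we find it by bisection.

\begin{restatable}{lemma}{lemls}\label{lem:ls}
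Let $(Q,Z)$ be admissible, with $r$ columns in $Z$. Suppose that any number can be compared with the best length in constant time. Then, for every constant $C$, local search finds the minimizer of Eq.~\ref{eq:J} within distance $n^{-C}$ w.h.p., in expected time $\Ot(r(n+|E|))$.
\end{restatable}

The number of steps depends only logarithmically on the largest eigenvalue of $Q$. This matters because groups of mutually hostile objects give $A$ very negative eigenvalues. Taking $\psi_j=0$, the lemma also solves linear systems in $Q$.

\subsection{Computing Prices from Random Samples}

Let $(Q,Z)$ be admissible, where $Z$ now has too many columns to be processed one by one. Each object receives an \emph{allowance} $c_j\ge0$ and a \emph{surcharge} $d_j\ge0$, which together represent the price $1/c_j+d_j$.

\begin{definition}[Response and load]\label{def:load}
The \emph{response} $X$ and the \emph{residual} $F$ are the unique solution of
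\begin{equation}\label{eq:response}
X=\Diag(c)F,\qquad F=Z-(Q+\Diag(d))X.
\end{equation}
Given scales $\kappa,\sigma>0$, we encode the prices by $w=(\kappa^2c,\sigma^2d)$. The \emph{load} of $w$ is the vector
\[
g(w)=\big((\|F_j\|^2/\kappa^2)_j,\ (\|X_j\|^2/\sigma^2)_j\big).
\]
In the version \emph{without allowances}, the first equation in Eq.~\ref{eq:response} is replaced by $F=0$, and the first halves of $w$ and $g(w)$ are omitted.
\end{definition}

The solution is unique because $\Diag(c)(Q+\Diag(d))$ has nonnegative eigenvalues. We seek $w$ with small $\ell_1$ norm and all loads bounded. Reducing one load can raise many others, but the following inequality always holds.

\begin{restatable}{lemma}{lemmono}\label{lem:mono}
For all $w,w'\ge0$, we have $\ip{g(w)-g(w')}{w-w'}\le0$.
\end{restatable}

Alg.~\ref{alg:prices} builds $w$ from increments of geometrically decreasing size. Each increment is computed with $Z$ replaced by a few random combinations of its columns. The sampling error is then proportional to the increment, and not to $w$. Below, $N\le2n$ is the number of coordinates of $w$.

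\begin{algorithm}[ht]
\caption{Prices from samples, with budget $\Delta$ and accuracy $\zeta\le\Delta/(2n)$}\label{alg:prices}
\begin{algorithmic}[1]
\STATE $T:=\lceil\log_2(\Delta/\zeta)\rceil$, \ $q:=2T(1+\ln(9NT))$, \ $\varepsilon:=1/(288qT)$, \ $r:=\Theta(\varepsilon^{-2}\log n)$, \ $w_0:=0$
\FOR{$t:=0,\dots,T-1$}
\STATE $\Delta_t:=2^{-t}\Delta$, \ $\mu_t:=1+(t+\frac12)/T$, \ $\mathcal E_t(x):=(\Delta_t/N)\exp(q(x-\mu_t))$
\STATE Draw a standard Gaussian matrix $G$ with $r$ columns. Let $\tilde g$ be the load for $(Q,ZG/\sqrt r)$.
\STATE Solve the entrywise equation $e=\mathcal E_t(\tilde g(w_t+e))$ by local search, and set $w_{t+1}:=w_t+e$
\ENDFOR
\RETURN $\hat w:=w_T+\zeta\mathbf 1$
\end{algorithmic}
\end{algorithm}

\begin{restatable}{proposition}{propprices}\label{prop:prices}
Let $(Q,Z)$ be admissible, and let $\kappa,\sigma,\Delta,\zeta$ and their inverses be polynomially bounded. Suppose that a product $Z\gamma$ can be computed w.h.p.\ to any inverse-polynomial accuracy in expected time $\Ot(n+|E|)$. Suppose also that some $w^\circ\ge0$ has $\|w^\circ\|_1\le\Delta$ and $g(w^\circ)\le\mathbf1$. Then Alg.~\ref{alg:prices} runs in expected time $\Ot(n+|E|)$, and w.h.p.\ there is a $w^*\ge0$ with
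\[
g(w^*)\le2\cdot\mathbf 1,\qquad w^*\le\hat w\le w^*+2\zeta\mathbf1,\qquad\|\hat w\|_1\le20\lceil\log_2(\Delta/\zeta)\rceil\,\Delta .
\]
This holds with or without allowances.
\end{restatable}

\subsection{Finding a Solution or a Certificate}

Given prices $\Gamma$ and a target $f$, we want either a vector with profit $z^\top(A-\Gamma)z\ge f$ or a bound on the profit at twice those prices. Alg.~\ref{alg:certify} increases a multiplier $a$ from $n^{-2}$ to $1$. It also increases a diagonal matrix $W$, so that $M=2W-aA$ stays positive definite. A power of $M^{-1}$ emphasizes the directions in which $M$ is closest to singular, and Alg.~\ref{alg:prices} decides which objects pay for them.

For an odd integer $p$, the loop has $T_0=O(p\log n)$ rounds. We put $\Phi_{\max}=2(T_0+1)\ell^2f$ and choose $p=\Theta(\log n)$ with $2^p\ge n\Phi_{\max}$. The matrices $R$ and $Z$ are never formed. They are applied to vectors by Lemma~\ref{lem:ls}.

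\begin{algorithm}[ht]
\caption{Solution or certificate, for prices $\Gamma$ and target $f$}\label{alg:certify}
\begin{algorithmic}[1]
\STATE $W:=I/n$, \ $a:=n^{-2}$
\WHILE{$a<1$}
\STATE $b:=\min\{a/(8p),1-a\}$, \ $M:=2W-aA$, \ $P:=M+pb(\Gamma-A)$
\STATE $R:=W^{1/2}M^{-1}W^{1/2}$, \ $Z:=n^{-1/2}W^{1/2}R^{(p-1)/2}$
\STATE Run Alg.~\ref{alg:prices} on $(P,Z)$ without allowances, with $\sigma=1$, $\Delta=\Phi_{\max}$, and $\zeta=n^{-C}$ for a large absolute constant $C$. Put $\hat D:=\Diag(\hat w)$.
\STATE Repeat $O(\log n)$ times: compute $z:=(P+\hat D)^{-1}Z\gamma/(2\ell)$, and return $z$ if $\|z\|_\infty\le1$ and $z^\top(A-\Gamma)z\ge f$
\STATE $W:=W+b\Gamma+\hat D/p$, \ $a:=a+b$
\ENDWHILE
\RETURN $D:=2W-2(1-n^{-2})\Gamma$
\end{algorithmic}
\end{algorithm}

\begin{restatable}{proposition}{propcertify}\label{prop:certify}
Let $\Gamma$ be diagonal with entries in $[1,n^4]$, and let $f\in[1,n]$. In expected time $\Ot(n+|E|)$, Alg.~\ref{alg:certify} returns w.h.p.\ one of the following:
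(a) a vector $z\in[-1,1]^n$ with $z^\top(A-\Gamma)z\ge f$; or
(b) a diagonal matrix $D\succeq0$ with $A\preceq2\Gamma+D$ and $\tr D\le K_0f$, where $K_0=O(\log^5n)$.
\end{restatable}

\subsection{The Complete Method}

Put $K=\max\{K_0,\,2\ell^2,\,20\lceil\log_2(2n)\rceil\}=O(\log^5n)$. Alg.~\ref{alg:main} takes a guess $s$ for the size of the communities and proceeds in three stages.

The first stage tries uniform prices. If this fails, the certificate identifies a set $H$ of at most $\sqrt n$ \emph{heavy} objects. Once their values are fixed, optimizing over the set $L$ of \emph{light} objects is a concave problem.

The second stage assigns random values to $H$ and computes the best answer on $L$. This need not succeed, because edges inside $H$ or $L$ can cancel the gain in most directions. Its failure does show, however, that Alg.~\ref{alg:prices} needs only a small budget.

The third stage computes allowances for $L$, treating the columns of $A_{L,H}$ all at once. We prove that the light part of any sufficiently good solution of size $s$ can be replaced by a response that is cheap under these allowances. Bounded residuals ensure that little value is lost, and bounded responses ensure that no entry becomes too large. The last call to Alg.~\ref{alg:certify} therefore cannot return a certificate.

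\begin{algorithm}[ht]
\caption{Polarized communities, for a size guess $s\in[1,n]$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\lambda:=K\min\{n^{1/4},\sqrt{n/s}\}$. Stop if $s<11\lambda$.
\STATE Run Alg.~\ref{alg:certify} with $\Gamma=\lambda I$ and $f=n/\lambda$. If it gives a vector, return it. Otherwise let $D$ be its output.
\STATE $H:=\{i:D_{i,i}>\lambda\}$, \ $L:=[n]\setminus H$, \ $B:=A_{L,H}$, \ $Q:=4\lambda I-A_{L,L}$
\STATE Repeat $O(\log n)$ times: put $y:=\gamma/\ell\in\R^H$, and maximize $2x^\top By-x^\top Qx-\|x\|_1$ over $x\in[-1,1]^L$ by local search. Return $z:=(y,x)$ if $0<\|z\|_\infty\le1$ and $z^\top Az\ge\|z\|_1$.
\STATE Run Alg.~\ref{alg:prices} on $(Q,B)$ with $\kappa^2=\lambda^2/s$, \ $\sigma^2=\lambda/(Ks)$, \ $\Delta=\lambda^2/K^2$, \ $\zeta=\Delta/(2n)$. Let $\hat c$ be the allowances encoded by $\hat w$.
\STATE Put $\Gamma_j:=\lambda$ on $H$ and $\Gamma_j:=\lambda+1/\hat c_j$ on $L$. Run Alg.~\ref{alg:certify} with $f=s/4$, and return its vector if it gives one.
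\end{algorithmic}
\end{algorithm}

\begin{restatable}{proposition}{propcore}\label{prop:core}
Let $s\in[1,n]$ and $\lambda=K\min\{n^{1/4},\sqrt{n/s}\}$. Suppose that some $u\in[-1,1]^n$ has $\|u\|_1\le s$ and $u^\top Au\ge11\lambda s$. Then w.h.p.\ Alg.~\ref{alg:main} returns a nonzero $z\in[-1,1]^n$ with $z^\top Az\ge\|z\|_1$. Its expected running time is $\Ot(n+|E|)$.
\end{restatable}

Thms.~\ref{thm:main} and \ref{thm:balanced} follow by running Alg.~\ref{alg:main} on $A/\tau$ for $O(\log^2n)$ pairs $(\tau,s)$ and applying Lemma~\ref{lem:round} to the best vector.

\section{Conclusion}

We showed that polarity can be approximated within $\Ot(k\,n^{1/4})$ in expected time $\Ot(k(n+|E|))$. For fixed $k$ and tolerance and large $n$, nearly equal community sizes cost only a constant factor. Single-object updates, which \cite{ac} found effective in practice, are thus enough to improve on the published semidefinite guarantee when they are combined with suitable prices.

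Our results concern polarity and our own algorithm. They give no approximation ratio for the regularized objective or the algorithm of \cite{ac}. The logarithmic factors are large, and we have not run experiments. We also do not claim that the exponent $1/4$ is optimal.

\appendix

\section{Auxiliary Inequalities}\label{app:aux}

\begin{lemma}\label{lem:gauss}
(a) If $\Ex\xi=0$ and $\Ex\xi^4\le\nu(\Ex\xi^2)^2$ with $\nu\ge1$, then $\Pr[\xi\ge0]\ge1/(4\nu)$.

(b) Let $Y$ be symmetric and let $U$ have at most $n$ rows. With probability at least $1/120$, we have both $\gamma^\top Y\gamma\ge\tr Y$ and $|(U\gamma)_j|\le\ell\|U_j\|$ for all $j$.
\end{lemma}

\begin{proof}
(a) We may assume $\Ex\xi^2>0$. H\"older's inequality gives $(\Ex|\xi|)^2\ge(\Ex\xi^2)^3/\Ex\xi^4\ge\Ex\xi^2/\nu$. By Cauchy--Schwarz, $\frac12\Ex|\xi|=\Ex\max\{\xi,0\}\le(\Ex\xi^2\Pr[\xi\ge0])^{1/2}$. Combining these proves the claim.

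(b) After diagonalizing $Y$, the variable $\xi=\gamma^\top Y\gamma-\tr Y$ is a linear combination of the independent variables $\gamma_i^2-1$. These have second moment $2$ and fourth moment $60$, so (a) applies with $\nu=15$. The second event fails with probability at most $2ne^{-\ell^2/2}=1/120$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $M,W\succ0$ and $\Lambda\succeq0$. Let $p$ be a positive integer and let $U$ be symmetric with $M+pU\succ0$. Put $R=W^{1/2}M^{-1}W^{1/2}$. Then $M+U\succ0$ and
\[
\tr\big[\big((W+\Lambda)(M+U+\Lambda)^{-1}\big)^p\big]\le n+\tr\big[W^{1/2}R^{p-1}W^{1/2}(M+pU)^{-1}\big].
\]
\end{lemma}

\begin{proof}
The matrix $M+U$ is a convex combination of $M$ and $M+pU$, so it is positive definite. Multiplying $M,U,\Lambda,W$ on both sides by $W^{-1/2}$, we may assume $W=I$ and $R=M^{-1}$. For every $x\ne0$,
\[
\frac{x^\top(I+\Lambda)x}{x^\top(M+U+\Lambda)x}\le\max\Big\{1,\frac{x^\top x}{x^\top(M+U)x}\Big\}.
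\]
By the Courant--Fischer theorem, the left side of the claim is at most $n+\tr(M+U)^{-p}$.

Put $Y=R^{1/2}UR^{1/2}$. Then $I+pY\succ0$ and $(M+U)^{-1}=R^{1/2}(I+Y)^{-1}R^{1/2}$. The Lieb--Thirring inequality \cite{lt} states that $\tr(R^{1/2}VR^{1/2})^p\le\tr(R^pV^p)$ for $R,V\succeq0$. Bernoulli's inequality gives $(1+t)^{-p}\le(1+pt)^{-1}$ for $t>-1/p$. Hence
\[
\tr(M+U)^{-p}\le\tr[R^p(I+Y)^{-p}]\le\tr[R^p(I+pY)^{-1}]=\tr[R^{p-1}(M+pU)^{-1}].\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

\lemround*

\begin{proof}
Let $k'=2\lfloor k/2\rfloor$. Fix $\chi\in\{-1,0,1\}^k$ with $k'/2$ entries $+1$ and $k'/2$ entries $-1$.

(a) Permute $\chi$ uniformly at random. Put $u_i=\chi_m$ for $i\in S_m^*$, and $u_i=0$ for neutral $i$. We have $\Ex\chi_m^2=k'/k$. Since the entries sum to zero, $\Ex\chi_m\chi_{m'}=-k'/(k(k-1))$ for $m\ne m'$. Thus $\Ex\,u^\top Au=(k'/k)s^*\pol(S^*_{[k]})$, and $k'/k\ge2/3$.

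(b) The function $z^\top Az-\frac\tau2\|z\|_1$ is positive at the given vector. As $A$ has zero diagonal, it is affine in each coordinate on $[-1,0]$ and on $[0,1]$. Replacing each coordinate in turn by its best value in $\{-1,0,1\}$ therefore gives a nonzero $x\in\{-1,0,1\}^n$ with $x^\top Ax\ge\frac\tau2\|x\|_1$.

Let $S$ contain the support of $x$, and let $\eta\in(0,1]$. Independently place each $i\in S$ in cluster $m$ with probability $(1+\eta x_i\chi_m)/k$. Two distinct objects share a cluster with probability $1/k+\eta^2k'x_ix_j/k^2$. So the expression in parentheses in Eq.~\ref{eq:pol}, which we call the numerator, has expectation
\begin{equation}\label{eq:expected}
\frac{\eta^2k'}{k(k-1)}\,x^\top Ax\ \ge\ \frac{\eta^2\tau}{2k}\|x\|_1 .
\end{equation}
Take $\eta=1$ and let $S$ be the support of $x$. The expectation is affine in the distribution of each object. Fixing each object in turn to its best cluster does not decrease it, and takes time $O(k(n+|E|))$ in total.

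(c) Take $\eta=\theta/2$, and enlarge the support of $x$ to a set $S$ of size $\max\{\|x\|_1,n_0\}$. The numerator is a sum of functions of two independent labels, and every label has probability at least $1/(2k)$. Hypercontractivity on product spaces \cite[Ch.~10]{od} bounds the fourth central moment of such a function by $O(k^2)$ times its squared variance. By Lemma~\ref{lem:gauss}(a), the numerator is at least its expectation with probability $\Omega(k^{-2})$.

Each cluster size has mean in $(1\pm\theta/2)|S|/k$ and variance at most $2|S|/k$. By Chebyshev's inequality, the clustering fails to be $\theta$-balanced with probability at most $8k^2/(\theta^2n_0)$. For a suitable $n_0=O(k^4/\theta^2)$, both desired events therefore hold with probability $\Omega(k^{-2})$. By Eq.~\ref{eq:expected}, the polarity is then at least $\theta^2\tau/(8kn_0)$. We keep the best balanced outcome of $O(k^2\log n)$ trials.
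\end{proof}

\lemls*

\begin{proof}
Let $X^\circ$ be the minimizer and $J^\circ$ the minimum. Put $Y=X^\circ-X$. By convexity of $\psi_j(\|\cdot\|)$, moving row $j$ alone by $Y_j/8$ changes $J$ by at most
\[
\tfrac18\Big(\ip{(QX-Z)_j}{Y_j}+\tfrac1{16}Q_{j,j}\|Y_j\|^2+\psi_j(\|X^\circ_j\|)-\psi_j(\|X_j\|)\Big).
\]
Since $\diag(Q)\preceq8Q$, these quantities sum to at most $-(J(X)-J^\circ)/8$. If every row update is optimal up to an additive $\xi$, then after $t$ updates
\[
\Ex J(X)-J^\circ\le\big(1-\tfrac1{8n}\big)^t(J(0)-J^\circ)+8n\xi .
\]
The initial gap is at most $\frac12\ip Z{Q^{-1}Z}$, which is polynomially bounded.

The best length lies in $[0,\|h\|/Q_{j,j}]$, and the scalar objective has slope at least $-\|h\|$. After $i$ halvings, the lower endpoint of the bisection interval therefore has error at most $2^{-i}\|h\|^2/Q_{j,j}$. While $J(X)\le1$, both $X$ and $h$ are polynomially bounded. So $O(\log n)$ halvings make $\xi$ any desired inverse polynomial. By induction, this also keeps $J(X)\le t\xi\le1$ for $t=O(n\log n)$ updates.

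Finally, $J(X)-J^\circ\ge\frac12\ip Y{QY}$, so Markov's inequality gives the stated accuracy. Each object is updated $O(\log n)$ times in expectation if we use $O(\log n)$ updates per row of $Q$. The same bound on the error holds with $n$ replaced by the number of rows. An update of $j$ costs $O(r(1+\deg j)+\log n)$.
\end{proof}

\lemmono*

\begin{proof}
For vectors $v,v'$ and numbers $t,t'\ge0$,
\[
\ip{tv-t'v'}{v-v'}=t\|v\|^2+t'\|v'\|^2-(t+t')\ip v{v'}\ge\tfrac12(t-t')(\|v\|^2-\|v'\|^2).
\]
Subtract the second equations in Eq.~\ref{eq:response} for $w$ and $w'$, and take the inner product with $X-X'$. This gives
\begin{align*}
0\ge-\ip{X-X'}{Q(X-X')}&=\sum_j\ip{c_jF_j-c_j'F_j'}{F_j-F_j'}+\sum_j\ip{d_jX_j-d_j'X_j'}{X_j-X_j'}\\
&\ge\tfrac12\ip{w-w'}{g(w)-g(w')}.
\end{align*}
Without allowances, the first sum is absent.
\end{proof}

\propprices*

\begin{proof}
\emph{Solving the equation on line 5.} Write $w_t=(\kappa^2c,\sigma^2d)$ and define
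\[
\phi_j(x)=x\big(c_j+\kappa^{-2}\mathcal E_t(x^2/\kappa^2)\big),\qquad
\bar d_j(\rho)=d_j+\sigma^{-2}\mathcal E_t(\rho^2/\sigma^2).
\]
Each $\phi_j$ is an increasing bijection of $[0,\infty)$. Let $\psi_j$ be the convex function with $\psi_j(0)=0$ and $\psi_j'(\rho)=\phi_j^{-1}(\rho)+\bar d_j(\rho)\rho$. Let $X$ minimize Eq.~\ref{eq:J}, and let $F_j$ be the vector of length $\phi_j^{-1}(\|X_j\|)$ in the direction of $X_j$. Stationarity and the definition of $\phi_j$ give
\[
F_j=(Z-QX)_j-\bar d_j(\|X_j\|)X_j,\qquad X_j=\big(c_j+\kappa^{-2}\mathcal E_t(\|F_j\|^2/\kappa^2)\big)F_j .
\]
Thus the vector $e$ with entries $\mathcal E_t(\|F_j\|^2/\kappa^2)$ and $\mathcal E_t(\|X_j\|^2/\sigma^2)$ satisfies $e=\mathcal E_t(g(w_t+e))$. The same construction for the sketch $ZG/\sqrt r$ gives $\tilde e=\mathcal E_t(\tilde g(w_t+\tilde e))$. The algorithm approximates $\tilde e$. The vector $e$ is used only in the analysis.

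A number $\rho$ is at most the best length exactly when $x:=\|h\|-(Q_{j,j}+\bar d_j(\rho))\rho$ satisfies $x\ge0$ and $\phi_j(x)\ge\rho$. So Lemma~\ref{lem:ls} applies. Without allowances, we omit $\phi_j^{-1}$ from $\psi_j'$, and the test is $x\ge0$.

\emph{The invariant.} We show by induction that w.h.p.\ there are vectors $v_t\ge0$ with
\begin{equation}\label{eq:invariant}
g(v_t)\le(1+t/T)\mathbf1,\qquad\|v_t-w_t\|_1\le\Delta_t .
\end{equation}
We take $v_0=w^\circ$ and $v_{t+1}=w_t+e$.

\emph{The exact increment is small.} Write $g=g(v_{t+1})$, $g'=g(v_t)$ and $\bar g=\max_ig_i$. Loads are nonnegative, so Lemma~\ref{lem:mono} gives
\[
\ip{g-g'}e\le\ip{g-g'}{v_t-w_t}\le\max\{\bar g,2\}\,\Delta_t .
\]
If $g_i\ge\mu_t$, then $g_i-g_i'\ge1/(2T)$. The other coordinates have $e_i\le\Delta_t/N$ and $g_i-g_i'\ge-2$. Hence
\begin{equation}\label{eq:esize}
\|e\|_1\le\Delta_t\big(1+2T(\max\{\bar g,2\}+2)\big).
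\end{equation}
Suppose that $x:=\bar g-\mu_t>1/(2T)$. The largest entry of $e$ is $(\Delta_t/N)\exp(qx)$, and $\max\{\bar g,2\}\le2+x$. So Eq.~\ref{eq:esize} yields
\[
\exp(qx)\le N(1+8T+2Tx)\le9NT\exp(2Tx).
\]
This contradicts $(q-2T)x>\ln(9NT)$. Therefore $\bar g\le1+(t+1)/T\le2$, which is the first part of Eq.~\ref{eq:invariant}. It also follows that $\|e\|_1\le9T\Delta_t$.

\emph{The sampled increment is close to it.} The vector $v_{t+1}$ does not depend on the matrix $G$ drawn in round $t$. At these fixed prices, the sketched response and residual are $XG/\sqrt r$ and $FG/\sqrt r$. Each sketched load is therefore the true load times a $\chi_r^2/r$ variable. By the chi-squared tail bound, w.h.p.
\[
\|\tilde g(v_{t+1})-g(v_{t+1})\|_\infty\le2\varepsilon .
\]
The two fixed-point equations give $\tilde g_i(w_t+\tilde e)-g_i(v_{t+1})=(\ln\tilde e_i-\ln e_i)/q$. Put $\delta=\|\tilde e-e\|_1$, and apply Lemma~\ref{lem:mono} to $\tilde g$ at $w_t+\tilde e$ and $w_t+e$. We obtain
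\[
2\varepsilon q\,\delta\ \ge\ \sum_i(\ln\tilde e_i-\ln e_i)(\tilde e_i-e_i)\ \ge\ \sum_i\frac{(\tilde e_i-e_i)^2}{\tilde e_i+e_i}\ \ge\ \frac{\delta^2}{2\|e\|_1+\delta},
\]
where the last step is Cauchy--Schwarz. Since $2\varepsilon q\le1/2$, this gives $\delta\le8\varepsilon q\|e\|_1\le\Delta_t/4$.

\emph{Numerical error.} By strong convexity, the minimizer of Eq.~\ref{eq:J} is Lipschitz in $Z$ with constant $\|Q^{-1}\|$. So we obtain the sketched response to any inverse-polynomial accuracy. The entries of $\tilde e$ are polynomially bounded, and a small additive error in the argument of $\mathcal E_t$ causes a small relative error in its value. We thus obtain the surcharges, then the residual, and then all of $\tilde e$, to any inverse-polynomial accuracy. In particular, we compute a nonnegative increment within $\ell_1$ distance $\Delta_t/4$ of $\tilde e$. This proves the second part of Eq.~\ref{eq:invariant}.

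\emph{The output.} Take $w^*=v_T$. As $\Delta_T\le\zeta$, we have $w^*\le\hat w\le w^*+2\zeta\mathbf1$. Moreover,
\[
\|\hat w\|_1\le\sum_t\big(9T+\tfrac12\big)\Delta_t+N\zeta\le20T\Delta .
\]
The running time follows because $T$ and $r$ are polylogarithmic.
\end{proof}

\propcertify*

\begin{proof}
Put $\Phi=\frac1n\tr R^p=\ip Z{M^{-1}Z}$. We show that w.h.p., if $t$ rounds end without returning a vector, then
\begin{equation}\label{eq:potential}
M\succ0\qquad\text{and}\qquad\Phi\le2(t+1)\ell^2f\le\Phi_{\max}.
\end{equation}
Initially $aA\preceq W$, because $\|A\|\le n$. So $M\succeq W$ and $\Phi\le1$.

\emph{Each round can be carried out.} Assume Eq.~\ref{eq:potential}. Then $\tr R^p\le2^p$, so $R\preceq2I$ and $M\succeq W/2=\diag(M)/4$. From $aA\preceq2W$ and $pb\le a/8$ we get $pbA\preceq W/4\preceq M/2$. Hence
\[
P\succeq M/2+pb\Gamma\succeq\tfrac18(2W+pb\Gamma)=\tfrac18\diag(P).
\]
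The entries of $W$ are at least $1/n$. They are polynomially bounded by Prop.~\ref{prop:prices} applied to the earlier rounds. Thus $(P,Z)$ is admissible. A product $Z\gamma$ needs $(p-1)/2$ linear solves in $M$. Their errors are amplified by a polynomial factor only, since $\|R\|^p\le2^p=n^{O(1)}$.

Next, let $X$ minimize $\frac12\ip X{PX}-\ip ZX$ subject to $\|X_j\|\le1$ for all $j$. Its Lagrange multipliers $d^\circ\ge0$ satisfy $(P+\Diag(d^\circ))X=Z$, and $d_j^\circ=0$ unless $\|X_j\|=1$. So $g(d^\circ)\le\mathbf1$, and
\[
\|d^\circ\|_1=\ip ZX-\ip X{PX}\le\tfrac14\ip Z{P^{-1}Z}\le\tfrac12\Phi\le\Phi_{\max}.
\]
Prop.~\ref{prop:prices} therefore applies. It gives $\tr\hat D=O(\Phi_{\max}\log n)$. It also gives a diagonal $D^*\succeq0$ with $D^*\preceq\hat D\preceq D^*+2\zeta I$, such that all rows of $X^*=(P+D^*)^{-1}Z$ have norm at most $\sqrt2$.

\emph{A profitable response is detected.} Suppose $\ip{X^*}{(A-\Gamma)X^*}\ge8\ell^2f$. By Lemma~\ref{lem:gauss}(b), with probability at least $1/120$ the vector $z^*=X^*\gamma/(2\ell)$ has $\|z^*\|_\infty\le1/\sqrt2$ and $z^{*\top}(A-\Gamma)z^*\ge2f$. Since $P\succeq I/(4n)$, the inverses of $P+\hat D$ and $P+D^*$ differ in norm by at most $32n^2\zeta$. For large enough $C$, the computed vector $z$ is w.h.p.\ so close to $z^*$ that it passes the test on line 6 in this event. So one of the trials succeeds w.h.p.

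\emph{Otherwise the potential grows little.} Suppose $\ip{X^*}{(A-\Gamma)X^*}<8\ell^2f$. Put $\Lambda=b\Gamma+\hat D/p$ and $U=\Lambda-bA$. The new matrices are $W+\Lambda$ and $M+U+\Lambda$, and $M+pU=P+\hat D\succ0$. By Lemma~\ref{lem:trace}, the new $M$ is positive definite and the new potential satisfies
\begin{align*}
\Phi'-1&\le\ip Z{(P+\hat D)^{-1}Z}\le\ip Z{(P+D^*)^{-1}Z}=2\ip Z{X^*}-\ip{X^*}{(P+D^*)X^*}\\
&\le2\ip Z{X^*}-\ip{X^*}{MX^*}+pb\ip{X^*}{(A-\Gamma)X^*}\le\Phi+\ell^2f .
\end{align*}
The last step uses $2\ip Z{X^*}-\ip{X^*}{MX^*}\le\ip Z{M^{-1}Z}$ and $pb\le1/8$. Since $\ell^2f\ge1$, Eq.~\ref{eq:potential} is preserved.

\emph{The certificate.} If the loop ends, then $a=1$, and $M\succ0$ gives $A\preceq2W=2\Gamma+D$. Here $D=\frac2nI+\frac2p\sum\hat D$, where the sum runs over the rounds. Hence
\[
\tr D=2+O(T_0\Phi_{\max}\log n/p)=O(T_0^2\ell^2f)=O(f\log^5n).
\]
There are $T_0=O(\log^2n)$ rounds, each taking expected time $\Ot(n+|E|)$.
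\end{proof}

\propcore*

\begin{proof}
We have $u^\top Au\le\|u\|_1^2\le s^2$, so $s\ge11\lambda$ and line 1 does not stop. We also have $\|u\|^2\le s$.

\emph{Stage 1.} A vector returned on line 2 has $z^\top Az\ge\lambda\|z\|^2+n/\lambda\ge\|z\|_1$, by Eq.~\ref{eq:amgm}, and is nonzero. Otherwise, w.h.p., $A\preceq2\lambda I+D$ with $\tr D\le Kn/\lambda$. Evaluating this at $u$ gives $9\lambda s\le Kn/\lambda$. In particular $\lambda<K\sqrt{n/s}$, so $\lambda=Kn^{1/4}$. Put
\[
\bar h=Kn/\lambda^2=\lambda^2/K^3 .
\]
Then $|H|\le\bar h$ and $11\le s\le\bar h$. Also $A_{L,L}\preceq3\lambda I$, so $Q\succeq\lambda I=\diag(Q)/4$ and $(Q,B)$ is admissible. The set $L$ is nonempty because $\bar h<n$. The set $H$ is nonempty because $u^\top Au>3\lambda\|u\|^2$. The parameters on line 5 satisfy $\kappa\ge K$, $\sigma\le1$ and $\Delta=K\bar h$.

\emph{Stage 2.} Suppose that some $X\in\R^{L\times H}$ with all row norms at most $1$ satisfies
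\[
2\ip BX-\ip X{QX}\ge\ell^2\Big(\sum_j\|X_j\|+2\bar h\Big).
\]
Let $y=\gamma/\ell$ and $x=Xy$. Recall that $\tr A_{H,H}=0$. By Lemma~\ref{lem:gauss}(b), with probability at least $1/120$ we have $\|y\|_\infty\le1$, $|x_j|\le\|X_j\|$ for all $j$, and
\[
y^\top A_{H,H}y+2x^\top By-x^\top Qx-\|x\|_1\ge2\bar h .
\]
On this event $x$ is feasible on line 4. The vector $\tilde x$ computed there then satisfies the same inequality with $2\bar h-1$ on the right. As $A_{L,L}\succeq-Q$, the vector $z=(y,\tilde x)$ has $z^\top Az\ge\|\tilde x\|_1+2\bar h-1>\|z\|_1$. So line 4 succeeds w.h.p.

Using $\kappa\ge K\ge2\ell^2$, we may therefore assume that
\begin{equation}\label{eq:generic}
2\ip BX-\ip X{QX}\le\kappa\sum_j\|X_j\|+\Delta\qquad\text{whenever all }\|X_j\|\le1 .
\end{equation}

\emph{Stage 3: the budget suffices.} Let $X^\circ$ minimize $\frac12\ip X{QX}-\ip BX+\kappa\sum_j\|X_j\|$ subject to $\|X_j\|\le\sigma$ for all $j$. The optimality conditions read
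\[
B-QX^\circ=F^\circ+\Diag(d^\circ)X^\circ .
\]
Here $\|F^\circ_j\|\le\kappa$, and $F_j^\circ=\kappa X_j^\circ/\|X_j^\circ\|$ if $X_j^\circ\ne0$. Also $d_j^\circ\ge0$, and $d_j^\circ=0$ unless $\|X_j^\circ\|=\sigma$. Put $c_j^\circ=\|X_j^\circ\|/\kappa$. Then $X^\circ$ and $F^\circ$ are the response and residual of $w^\circ=(\kappa^2c^\circ,\sigma^2d^\circ)$, and $g(w^\circ)\le\mathbf1$. Taking the inner product with $X^\circ$ gives $\ip B{X^\circ}-\ip{X^\circ}{QX^\circ}=\|w^\circ\|_1$. By Eq.~\ref{eq:generic},
\[
2\|w^\circ\|_1\le2\ip B{X^\circ}-\ip{X^\circ}{QX^\circ}\le\kappa\sum_j\|X_j^\circ\|+\Delta\le\|w^\circ\|_1+\Delta .
\]
So $\|w^\circ\|_1\le\Delta$, and Prop.~\ref{prop:prices} applies. W.h.p.\ it gives $w^*=(\kappa^2c^*,\sigma^2d^*)\le\hat w$ with $\|\hat w\|_1\le K\Delta=\lambda^2/K$. Let $X$ and $F$ now denote the response and residual of $w^*$, and put $D^*=\Diag(d^*)$. Then $c^*\le\hat c$ and
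\begin{equation}\label{eq:four}
\sum_j\hat c_j\le\frac sK,\qquad\tr D^*\le\lambda s,\qquad\|F_j\|^2\le\frac{2\lambda^2}s,\qquad\|X_j\|^2\le\frac{2\lambda}{Ks}.
\end{equation}

\emph{Stage 3: a profitable vector exists.} Write $u=(y,x)$, where $y$ and $x$ are now its parts on $H$ and $L$. Put $x'=Xy$ and $z'=(y,x')$. Consider the concave function
\[
\varphi(v)=y^\top A_{H,H}y+2v^\top By-v^\top(Q+D^*)v .
\]
For every $v\in\R^L$, the quadratic form of $A$ at $(y,v)$ equals $\varphi(v)+v^\top(4\lambda I+D^*)v$. By Eq.~\ref{eq:four} and $\|x\|_\infty\le1$,
\[
\varphi(x)\ge u^\top Au-4\lambda s-\tr D^*\ge6\lambda s .
\]
The gradient of $\varphi$ at $x'$ is $2Fy$, so concavity gives
\[
\varphi(x')\ge\varphi(x)-2x^\top Fy+2x'^\top Fy .
\]
For the middle term, $x^\top Fy\le\|x\|_1\|y\|\max_j\|F_j\|\le\sqrt2\,\lambda s$. For the last term, $x_j'=c_j^*(Fy)_j$, so
\[
x'^\top Fy=\sum_jc_j^*(Fy)_j^2\ge\sum_j(x_j')^2/\hat c_j .
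\]
It follows that $z'^\top Az'\ge3\lambda s+4\lambda\|x'\|^2+2\sum_j(x_j')^2/\hat c_j$. For the prices $\Gamma$ on line 6, we conclude that
\begin{equation}\label{eq:witness}
z'^\top(A-2\Gamma)z'\ge3\lambda s-2\lambda\|y\|^2\ge\lambda s .
\end{equation}
Moreover, $(x_j')^2\le\|X_j\|^2\|y\|^2\le2\lambda/K$ and $y_i^2\le1\le\lambda/K$. Thus $\|z'\|_\infty^2\le2\lambda/K$.

\emph{Stage 3: the last call returns a vector.} We have $\hat c_j\ge\zeta/\kappa^2=s/(2nK^2)\ge n^{-3}$, because $K\le\lambda\le n$. So the prices lie in $[1,n^4]$ and Prop.~\ref{prop:certify} applies. A certificate $A\preceq2\Gamma+D'$ with $\tr D'\le Ks/4$ would give
\[
z'^\top(A-2\Gamma)z'\le\|z'\|_\infty^2\tr D'\le\lambda s/2,
\]
contradicting Eq.~\ref{eq:witness}. Hence w.h.p.\ the call returns $z\in[-1,1]^n$ with $z^\top Az\ge z^\top\Gamma z+s/4$, and this $z$ is nonzero. Finally,
\[
\sum_j\frac1{\Gamma_j}\le\frac{\bar h}\lambda+\sum_j\hat c_j\le\frac\lambda{K^3}+\frac sK\le s,
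\]
so Eq.~\ref{eq:amgm} gives $z^\top Az\ge\|z\|_1$. The running time follows from Lemma~\ref{lem:ls} and Props.~\ref{prop:prices} and \ref{prop:certify}.
\end{proof}

\thmmain*
\thmbalanced*

\begin{proof}[Proof of both theorems]
Run Alg.~\ref{alg:main} on $A/\tau$ for every power of two $\tau\in[1,n]$ and every $s\in[1,n]$ that is a power of two or equal to $n$. All loops have prescribed lengths, so the time bound holds whether or not a guess is correct. Keep the returned vectors that are nonzero and lie in $[-1,1]^n$. Add the vector with entries $\pm1$ on an edge of largest absolute weight, signed to agree with that edge. This vector has $z^\top Az/\|z\|_1=1$. Let $\hat\tau$ be the largest value of $z^\top Az/\|z\|_1$ among all these candidates.

There are $O(\log^2n)$ runs. So w.h.p.\ every run that satisfies the hypothesis of Prop.~\ref{prop:core} succeeds, and we assume this.

Consider any clustering $S^*_{[k]}$ of size $s^*$ and polarity $\pi>0$. Choose a guess $s\in[s^*,2s^*]$, and let $\lambda=K\min\{n^{1/4},\sqrt{n/s}\}$. Lemma~\ref{lem:round}(a) gives $u$ with $\|u\|_1\le s$ and $u^\top Au\ge\pi s/3$.

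If $\pi<33\lambda$, then $\hat\tau\ge1>\pi/(33\lambda)$. Otherwise, let $\tau$ be the largest power of two not exceeding $\pi/(33\lambda)$. It lies in $[1,n]$, since $\pi\le n$. The matrix $A/\tau$ has entries in $[-1,1]$ and satisfies $u^\top(A/\tau)u\ge11\lambda s$. Prop.~\ref{prop:core} then gives $\hat\tau\ge\tau\ge\pi/(66\lambda)$. In both cases,
\[
\pi\le66K\min\{n^{1/4},\sqrt{n/s^*}\}\,\hat\tau .
\]
Since $K=O(\log^5n)$, rounding the best candidate by Lemma~\ref{lem:round}(b) proves Thm.~\ref{thm:main}. Rounding it by Lemma~\ref{lem:round}(c) proves Thm.~\ref{thm:balanced}. The output has positive polarity, so clusterings with $\pi\le0$ need no further argument.
\end{proof}

\end{document}
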